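\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\tG}{\tilde{\mathbf{G}}}

\begin{document}
\title{\LARGE \bf Near-Equilibrium Mixed Strategies for General-Sum Differential Games with Information Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential games in which every player sees the others with a delay go back to Isaacs, but lack a general equilibrium theory. Recent actions are always hidden, so neither dynamic programming in the state nor the usual punishment strategies apply. We prove that nonlinear general-sum differential games with delayed observation of the controls have mixed $\varepsilon$-Nash equilibria for every $\varepsilon>0$. For two players the non-vanishing delays are arbitrary. For more players they must satisfy a triangle inequality. No Isaacs condition, convexity or noise is needed, and a deviator may use any measurable control. The core idea is a recording rule that translates continuous-time controls into actions of a finite game, using the belief of the player being observed. It turns every equilibrium of a sampled game with mesh $\bar\pi$ into an $\mathcal O(\sqrt{\bar\pi})$-equilibrium of the original game. In particular, two-player zero-sum games have a value, which is $1/2$-H\"older in the delays. The synthesized strategies switch $\mathcal O(\varepsilon^{-2})$ times, and this order is optimal. Finally, we show that $\varepsilon$-equilibria may fail to exist if the delayed state is observed in place of the delayed controls.
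\end{abstract}

\section{Introduction}
Randomization is useful in a dynamic conflict because an opponent needs time to react. The classical theory of mixed strategies in differential games lets this time tend to zero \cite{KS,BLQ}. Sensing and communication delays, however, are fixed by the hardware. Isaacs already singled out games with a time lag as a basic problem of incomplete information \cite[Ch.~12]{Isaacs}.

Xu, Xi and He \cite{XXH} studied zero-sum games with a delay that does not vanish. Their two players share a partition of the horizon, observe the entire past at its points, and hold their controls constant in between. They establish a value for this model, synthesize strategies through a surrogate game, and propose general-sum games with several players as the next problem.

\subsection{Motivations}
The aim of \cite{XXH} is to obtain executable mixed strategies under a fixed delay. Its model has two features that one cannot impose on real opponents. First, the players share a clock and have no private information when it ticks. Under a constant sensing lag, no such moment exists. Second, the opponent is required to use stepwise controls. A player may choose a zero-order hold for itself, but its guarantee should cover an opponent that does not.

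In this paper we remove both restrictions, together with the zero-sum assumption. We keep the plan of \cite{XXH}: solve a surrogate game, map the solution back, and certify the gap.

\subsection{Challenges}
The first challenge is the absence of subgames. Without delays, equilibria are built by agreeing on a path and punishing a deviator from the current state \cite{BCR,LiLi}. With a fixed delay, a deviator gains a fixed amount before being noticed, and nobody knows the current state.

The second challenge is that sampling changes the information structure. A held action becomes visible as soon as the \emph{beginning} of its holding interval is observed. A faithful sampled game must therefore reveal it at that moment. But a deviator can show one action at the beginning of each interval and use another for the rest. Waiting for the whole interval does not solve the problem, since conforming players then act one stage later than a deviator can. Either mismatch recurs at every stage, so refining the partition does not by itself remove it.

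The third challenge is that any correction must be invisible on the equilibrium path, and must be computed identically by players with different information.

\subsection{Contributions}
\begin{itemize}
\item \textbf{(Existence)} General-sum games with delayed observation of the controls have $\varepsilon$-equilibria, under a triangle inequality on the delays that is void for two players (Theorem~\ref{thm:main}). Zero-sum games have a value for all non-vanishing delays (Theorem~\ref{thm:zero}).
\item \textbf{(Framework)} A recording rule matches every unilateral continuous-time deviation with a deviation in a finite game (Theorem~\ref{thm:sim}). Every equilibrium of that game thus yields sample-and-hold strategies with a certified gap (Theorem~\ref{thm:gap}).
\item \textbf{(Limits)} The order of the number of switches is optimal, and exact equilibria need not exist (Theorem~\ref{thm:sharp}). With delayed observation of the state, even approximate equilibria need not exist (Theorem~\ref{thm:state}).
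\end{itemize}

Sec.~II discusses earlier work, and Sec.~III states the model. Sec.~IV defines strategies and gives the existence theorem. Sec.~V develops the construction in five steps. Sec.~VI contains two applications, Sec.~VII two examples, and Sec.~VIII the conclusion. Longer proofs are in the appendices.

\section{Related Works}
For vanishing delays, the mixed value without Isaacs' condition is constructed in \cite{KS,BLQ}, and Nash equilibrium payoffs are studied in \cite{BCR,LiLi}. At the other extreme, games with no observation are treated in \cite{Wilson}. The closest work to ours is \cite{XXH}. Its guarantees concern stepwise opponents on a common partition and contain execution penalties that are left unestimated.

Continuous-time games with a fixed lag have mainly been solved under special structure. Examples are pursuit and guidance problems \cite{Petrosjan,SG,MO}, reach-avoid games with delay on one side \cite{ZYHD}, and linear-quadratic games \cite{YS}. In discrete time, lags have been studied since Scarf and Shapley \cite{SS}; see \cite{FIK,BB,POMDP} for general-sum results. The second challenge above does not arise there. We know of no published existence theorem for general nonlinear general-sum differential games with sliding delays, even for two players.

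Our construction uses three older ideas. Keeping a simulated state near the real one by an extremal choice is the method of Krasovskii and Subbotin \cite{KS}. The resulting quadratic estimate is that of Blackwell \cite{Blackwell}, with infinite-dimensional relatives in \cite{Lehrer,VTS}. Our triangle inequality is a form of the partial nestedness of Ho and Chu \cite{HC}. What we add is to make the extremal choice under the belief of the \emph{observed} player, and to break ties so that conforming play is recorded exactly.

\section{Preliminaries and Problem Formulation}
\subsection{Preliminaries}
\textbf{Notations.} For a partition $\pi=\{0=t_0<\dots<t_N=T\}$, put $\delta_k=t_k-t_{k-1}$ and $\bar\pi=\max_k\delta_k$. The index $-i$ refers to all players except $i$. We write $c^\pm=\max(\pm c,0)$.

\textbf{Classical results.} We use the following three facts.

\begin{proposition}[\cite{Nash,Kuhn,vS}]\label{prop:nash}
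A finite extensive game with perfect recall has a Nash equilibrium in behavior strategies. In the two-player zero-sum case, one is obtained from a linear program of size linear in the game tree.
\end{proposition}

\begin{proposition}[\cite{Szarek}]\label{prop:khin}
For independent fair signs $\xi_k$ and reals $c_k$, one has $\E|\sum_k c_k\xi_k|\ge(\frac12\sum_kc_k^2)^{1/2}$.
\end{proposition}

\begin{proposition}[\cite{SW}]\label{prop:SW}
Let a minimizer choose $p_1\in[0,1]$ and a maximizer choose $p_2\in[0,1]$, with payoff
\[
\operatorname{sign}P,\qquad P=(p_1-p_2)(p_1-p_2-\tfrac12),
\]
where $\operatorname{sign}0=0$. In mixed strategies, the lower value is $1/3$ and the upper value is $3/7$.
\end{proposition}

\subsection{Differential Game with Information Delays}
\textbf{Dynamics and cost.} There are $n\ge2$ players. Player $i$ has a compact action set $U_i\subset\mathbb R^{d_i}$ and minimizes $J_i$ in
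\[
(\G):\left\{\begin{aligned}
&\dot x(t)=f(t,x(t),u_1(t),\dots,u_n(t)),\quad x(0)=x_0,\\
&J_i=\E\Big[\int_0^Th_i(t,x,u)\,dt+g_i(x(T))\Big].
\end{aligned}\right.
\]
The functions $f,h_i$ are bounded and Lipschitz, and $g_i$ is Lipschitz. In all proofs of positive results we append the accumulated costs to the state, so that $h_i=0$. After this reduction, $M$ bounds $|f|$ and $L$ is a Lipschitz constant of $f$ and all $g_i$. The letter $C$ denotes constants depending only on $M,L,T$.

The control space $\mathcal U_i$ consists of the measurable maps $[0,T]\to U_i$, identified when equal a.e., with the $L^1$ metric.

\textbf{Information pattern.} For $i\ne j$, let $\theta_{ij}:[0,T]\to[0,T]$ be nondecreasing. At time $t$, player $i$ knows $u_j$ on $[0,\theta_{ij}(t)]$.

\begin{assumption}[Non-vanishing delay]\label{ass:delay}
There are times $0=T_0<\dots<T_R=T$ such that $\theta_{ij}(t)\le T_{r-1}$ whenever $t<T_r$, for all $i\neq j$ and $1\le r\le R$.
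\end{assumption}

This covers constant lags $\theta_{ij}(t)=(t-\lambda_{ij})^+$ with $\lambda_{ij}>0$, time-varying lags bounded away from zero, and no observation at all. It also covers commitment patterns, where $\theta_{ij}(t)$ is the last point up to $t$ of a partition belonging to player $i$.

\begin{assumption}[Triangle inequality]\label{ass:tri}
For distinct players $i,j,p$ and all $t$,
\[
\theta_{jp}(\theta_{ij}(t))\le\theta_{ip}(t).
\]
\end{assumption}

Thus news about $p$ cannot reach $i$ faster through $j$ than directly. The assumption is void for $n=2$. It holds if the delay depends only on the observer, or only on the player observed. For constant lags it follows from $\lambda_{ip}\le\lambda_{ij}+\lambda_{jp}$.

\subsection{Problems of Interest}
\textbf{Existence.} Does $\G$ have approximate equilibria, and a value when it is zero-sum?

\textbf{Synthesis.} Can these be executed by sampling and holding, with a guarantee against all measurable deviations?

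\textbf{Cost of accuracy.} How many switches does a gap of $\varepsilon$ require?

\section{Admissible Mixed Strategy: Definition and Existence of Equilibria}
\subsection{Definition}
Following Aumann \cite{Aumann}, we describe randomization by private seeds.

\begin{definition}[Admissible strategy]
A pure strategy of player $i$ is a Borel map $\alpha_i:\mathcal U_{-i}\to\mathcal U_i$ such that, for every $t<T$, the restriction of $\alpha_i(u_{-i})$ to $[0,t]$ depends only on the restrictions of $u_j$ to $[0,\theta_{ij}(t)]$, $j\ne i$.

A mixed strategy is a Borel map $[0,1]\times\mathcal U_{-i}\to\mathcal U_i$ that is a pure strategy for each value of its first argument, the seed. The seeds are independent and uniform.
\end{definition}

\begin{proposition}[Normal form]
Under Assumption~\ref{ass:delay}, each strategy profile determines a unique control profile, which is Borel in the seeds.
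\end{proposition}
\begin{proof}
Fix the seeds and let $\Psi(u)=(\alpha_i(u_{-i}))_i$. If $u,u'$ agree on $[0,T_{r-1}]$, then $\Psi(u),\Psi(u')$ agree on $[0,T_r]$. Hence $\Psi^R$ is constant, and its value is the unique fixed point of $\Psi$. It is obtained by composing Borel maps.
\end{proof}

\begin{definition}[Approximate equilibrium]
A mixed profile $\alpha$ is an $\varepsilon$-equilibrium if $J_i(\alpha)\le J_i(\alpha_i',\alpha_{-i})+\varepsilon$ for every $i$ and every mixed strategy $\alpha_i'$.
\end{definition}

By Fubini's theorem, it suffices to test pure deviations.

\subsection{Existence of Equilibria}
\begin{theorem}[Existence]\label{thm:main}
Under Assumptions~\ref{ass:delay} and~\ref{ass:tri}, $\G$ has an $\varepsilon$-equilibrium for every $\varepsilon\in(0,1]$. Each player can be taken to mix finitely many pure strategies, whose controls are stepwise with at most $Cn^{2R}\varepsilon^{-2}$ prescribed switching times.
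\end{theorem}

The proof is completed at the end of Sec.~V. Both assumptions are in force throughout that section.

\section{Sampled-Game Framework}
We build a finite game $\tG$ that carries exactly the information revealed by stepwise play. Each player then keeps a record of the others in the language of $\tG$ and responds to that record.

\subsection{Step 1: Choose a Compatible Partition}
The control used by $j$ just after time $s$ starts to reach $i$ at
\[
\gamma_{ij}(s)=\inf\big(\{t:\theta_{ij}(t)>s\}\cup\{T\}\big).
\]
Call $\pi$ \emph{compatible} if $\gamma_{ij}(\pi)\subset\pi$ for all $i\ne j$. For such $\pi$, let $m_{ij}(k)$ be the number of $l\in\{1,\dots,N\}$ with $\gamma_{ij}(t_{l-1})\le t_{k-1}$. It counts the stages of $j$ that are visible to $i$ during stage $k$.

\begin{lemma}[Compatible partitions]\label{lem:grid}
Every partition with $N_0$ intervals has a compatible refinement with at most $n^{2R}N_0$ intervals. For a compatible partition:
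\begin{enumerate}
\item[(i)] $m_{ij}$ is nondecreasing, $m_{ij}(k)<k$, and $\theta_{ij}(t)\le t_{m_{ij}(k)}$ for $t<t_k$.
\item[(ii)] If $i,j,p$ are distinct and $1\le l\le m_{ij}(k)$, then $m_{jp}(l)\le m_{ip}(k)$.
\item[(iii)] There are times $t_{k-1}<s_k<s_k'<t_k$ with $s_k-t_{k-1}\le\bar\pi/N$ such that $s_l'\le\theta_{ij}(s_k)$ whenever $1\le l\le m_{ij}(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

Players will switch at the times $s_k$, and their actions will be read on the windows $[s_k,s_k']$. Put $I_k=[s_k,t_k)$ and $s_{N+1}=T$.

Often no refinement is needed. An equispaced partition is compatible with constant lags that are multiples of its mesh. For commitment patterns, every common refinement is compatible.

\subsection{Step 2: Design and Solve a Finite Game}
Choose finite ordered sets $A_i\subset U_i$ such that every point of $U_i$ is within distance $\rho$ of $A_i$. At stage $k=1,\dots,N$, the players simultaneously choose $a_k^i\in A_i$, and
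\[
(\tG):\left\{\begin{aligned}
&z_k=z_{k-1}+\delta_kf(t_{k-1},z_{k-1},a_k),\quad z_0=x_0,\\
&\tilde J_i=\E\,g_i(z_N).
\end{aligned}\right.
\]
The information of player $i$ at stage $k$ is
\[
H_k^i=(a^i_{<k},o^i_k),\qquad o_k^i=(a_l^j)_{j\ne i,\ l\le m_{ij}(k)}.
\]
By Lemma~\ref{lem:grid}(i), this is a finite game with perfect recall, so Proposition~\ref{prop:nash} applies. Steps 3 and 4 work for any profile $\sigma=(\sigma_k^i(\cdot\mid H_k^i))_{i,k}$ of behavior strategies, which we now fix.

\subsection{Step 3: Record the Controls}
\textbf{Belief.} Given $H_k^i$, consider the sequences $b=(b_l^j)_{j\ne i,\,l\le k}$ of actions of the other players that agree with $o_k^i$. Let $\beta(\cdot\mid H_k^i)$ be the probability on these sequences proportional to
\begin{equation}\label{eq:weight}
W(b)=\prod_{j\ne i}\prod_{l\le k}\sigma_l^j(b_l^j\mid H_l^j),
\end{equation}
where $H_l^j$ is formed from $b$ and $a^i_{<k}$. If all weights vanish, take the uniform probability. Note that $\beta$ does not involve the strategy of player $i$.

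\textbf{Score.} Given also a control $u_i$, let $z_{k-1}(b)$ be the state of $\tG$ generated by $a^i_{<k}$ and $b$. Let $y_{k-1}(b)$ be generated by $y_0=x_0$ and
\begin{equation}\label{eq:y}
y_l=y_{l-1}+\frac{\delta_l}{|I_l|}\int_{I_l}f(t_{l-1},y_{l-1},u_i(t),b_l)\,dt .
\end{equation}
Thus $y$ follows what player $i$ did, and $z$ follows what was recorded. For $w\in U_i$, define
\begin{multline}\label{eq:score}
S_k^i(w)=\sum_b\beta(b\mid H_k^i)\,\big\langle y_{k-1}(b)-z_{k-1}(b),\\
f(t_{k-1},z_{k-1}(b),w,b_k)\big\rangle .
\end{multline}

\begin{definition}[Record]\label{def:record}
The record $(a_k^i)$ of a control profile $u$ is defined by induction on $k$. Form $H_k^i$ from the earlier stages of the record. If $u_i$ is a.e.\ constant on $[s_k,s_k']$, and this constant is a maximizer of $S_k^i$ in $A_i$, let $a_k^i$ be that constant. Otherwise let $a_k^i$ be the first maximizer of $S_k^i$ in $A_i$.
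\end{definition}

The entry $a_k^i$ depends only on $H_k^i$ and on $u_i$ restricted to $[0,s_k']$.

\begin{lemma}[Stepwise play is recorded exactly]\label{lem:exact}
If $u_i=c_k\in A_i$ a.e.\ on $I_k$ for every $k$, then $a_k^i=c_k$ for every $k$, whatever the other controls are.
\end{lemma}
\begin{proof}
If the claim holds before stage $k$, then $y_{k-1}(b)=z_{k-1}(b)$ for all $b$. So $S_k^i$ vanishes and $c_k$ is a maximizer.
\end{proof}

\subsection{Step 4: Design Mixed Strategies}
Define the strategy $\hat\sigma_i$ as follows. Player $i$ splits its seed into $N$ independent uniform variables and uses a fixed action on $[0,s_1)$. It keeps a table whose entries for itself are its own draws. At time $s_k$ it performs three operations.
\begin{enumerate}
\item Compute the entries $a_l^j$, $j\ne i$, $l\le m_{ij}(k)$, in increasing order of $l$, by the rule of Definition~\ref{def:record}.
\item Draw $a_k^i$ from $\sigma_k^i(\cdot\mid H_k^i)$ by applying the quantile function to the $k$-th uniform variable.
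\item Hold $u_i=a_k^i$ on $[s_k,s_{k+1})$.
\end{enumerate}

\begin{lemma}[Executability]\label{lem:exec}
The strategy $\hat\sigma_i$ is admissible and mixes finitely many pure strategies. In any play in which $i$ uses $\hat\sigma_i$, its table agrees with the record of that play.
\end{lemma}
\begin{proof}
Let $l\le m_{ij}(k)$. Computing $a_l^j$ requires $u_j$ on $[0,s_l']$, which is available at time $s_k$ by Lemma~\ref{lem:grid}(iii). It also requires $H_l^j$. This consists of earlier entries of $j$, earlier draws of $i$, and entries $a_q^p$ of third players with $q\le m_{jp}(l)$. By Lemma~\ref{lem:grid}(i) and (ii), the last satisfy $q<l$ and $q\le m_{ip}(k)$, so they are already in the table.

The scores are continuous in the controls, and equality to a given constant on a window is a closed condition. Hence the strategy is Borel. The uniform variables enter only through comparisons with finitely many thresholds, so finitely many pure strategies occur.

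By Lemma~\ref{lem:exact}, the draws of $i$ equal its recorded actions. The other entries of the table then agree with the record by induction on the stage.
\end{proof}

\subsection{Step 5: Performance Certification}
In the next theorem, $z$ is the trajectory of $\tG$ generated by the record of the play.

\begin{theorem}[Approximation of plays]\label{thm:sim}
For every behavior profile $\sigma$, the following hold.
\begin{enumerate}
\item[(i)] Under $\hat\sigma$, the record has the law of the play of $\sigma$ in $\tG$, and $\max_k|x(t_k)-z_k|\le C\bar\pi$.
\item[(ii)] For every player $i$ and every pure strategy $\alpha_i$ in $\G$, there is a pure strategy $\tau_i$ in $\tG$ such that, under $(\alpha_i,\hat\sigma_{-i})$, the record has the law of the play of $(\tau_i,\sigma_{-i})$, and
\[
\max_k\E|x(t_k)-z_k|^2\le C(\bar\pi+\rho^2).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sim}.
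\end{proof}

The record of a deviator may differ from its control at every stage. Only their accumulated effects on the state are close.

\begin{theorem}[Equilibrium gap]\label{thm:gap}
If $\sigma$ is an $\varepsilon_0$-equilibrium of $\tG$, then $\hat\sigma$ is an $\varepsilon$-equilibrium of $\G$ with
\[
\varepsilon=\varepsilon_0+C(\sqrt{\bar\pi}+\rho).
\]
Moreover, $|J_i(\hat\sigma)-\tilde J_i(\sigma)|\le C\bar\pi$. The constant does not depend on the delays or on $\sigma$.
\end{theorem}
\begin{proof}
The second claim follows from Theorem~\ref{thm:sim}(i), as $g_i$ is Lipschitz. For a pure deviation $\alpha_i$, part (ii) gives
\begin{align*}
J_i(\alpha_i,\hat\sigma_{-i})&\ge\tilde J_i(\tau_i,\sigma_{-i})-C(\sqrt{\bar\pi}+\rho)\\
&\ge\tilde J_i(\sigma)-\varepsilon_0-C(\sqrt{\bar\pi}+\rho).
\end{align*}
Combine the two estimates, using $\bar\pi\le\sqrt{T\bar\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
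Let $C$ be the constant of Theorem~\ref{thm:gap}, and put $\rho=\varepsilon/(2C)$. Refine the equispaced partition with $\lceil T/\rho^2\rceil$ intervals by Lemma~\ref{lem:grid}. Take an exact equilibrium $\sigma$ of $\tG$, and apply Theorem~\ref{thm:gap} and Lemma~\ref{lem:exec}.
\end{proof}

\section{Zero-Sum Games and Private Types}
\subsection{Game Value}
Let $n=2$ and $J=J_1=-J_2$. The upper and lower values in mixed strategies are
\[
V_+=\inf_{\alpha_1}\sup_{\alpha_2}J,\qquad V_-=\sup_{\alpha_2}\inf_{\alpha_1}J .
\]
Let $\tilde V$ be the value of $\tG$, which is given by a linear program.

\begin{theorem}[Value and sensitivity]\label{thm:zero}
Under Assumption~\ref{ass:delay}, the following hold.
\begin{enumerate}
\item[(i)] The game has a value $V(\theta)=V_+=V_-$, and
\[
|V(\theta)-\tilde V|\le C(\sqrt{\bar\pi}+\rho).
\]
If $\sigma$ is a saddle point of $\tG$, each $\hat\sigma_i$ guarantees $V(\theta)$ up to $C(\sqrt{\bar\pi}+\rho)$.
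\item[(ii)] If $\theta'$ also satisfies Assumption~\ref{ass:delay}, then
\[
|V(\theta)-V(\theta')|\le C\max_{i\ne j}\|\theta_{ij}-\theta'_{ij}\|_\infty^{1/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:zero}.
\end{proof}

\begin{remark}[The exponent in (ii) is optimal]
Take $T=1$, $U_i=[-1,1]$, $\dot x=u_2$, $x_0=0$, $h_1=-u_1u_2$ and $g_1=|x|$, with a common lag $\lambda$ such that $1/\lambda$ is an integer. Independent fair signs on intervals of length $\lambda$ secure $\sqrt{\lambda/2}$ for player 2, by Proposition~\ref{prop:khin}. Put $\varphi(x)=\sqrt{x^2+\lambda}$. Since $|\varphi''|\le\lambda^{-1/2}$, the strategy $u_1(t)=\varphi'(x((t-\lambda)^+))$ gives
\[
|x(1)|\le\varphi(x(1))\le2\sqrt\lambda+\int_0^1u_1u_2\,dt .
\]
Hence $\sqrt{\lambda/2}\le V\le2\sqrt\lambda$.
\end{remark}

\subsection{Incomplete Information}
Suppose that each of the $n$ players is privately told a type $\xi_i$ before play. The types are independent and take finitely many values. The data $f,h_i,g_i,x_0$ may depend on all types, and a strategy may depend on its owner's type.

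\begin{corollary}
Under Assumptions~\ref{ass:delay} and~\ref{ass:tri}, this game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{corollary}
\begin{proof}
Stack the states for all type profiles into one vector, so that only the terminal costs depend on the types. Take an equilibrium of $\tG$ with types, and replace \eqref{eq:weight} by
\[
W(b)=\prod_{j\ne i}\E_{\xi_j}\prod_{l\le k}\sigma_l^j(b_l^j\mid\xi_j,H_l^j).
\]
The recording rule then uses no realized type. Fix a type and a pure deviation of player $i$. By independence, \eqref{eq:factor} in Appendix~\ref{app:sim} holds with this $W$. The rest of that proof is unchanged, and it identifies the joint law of the types and the record. The proof of Theorem~\ref{thm:gap} now applies.
\end{proof}

\section{Two Examples}
\subsection{The Number of Switches}
\begin{theorem}[Sharpness]\label{thm:sharp}
Consider the zero-sum game with $U_1=U_2=\{-1,1\}$, $\dot x=u_1u_2$, $x_0=0$, $J=\E|x(T)|$ and a common lag $\lambda\in(0,T]$. If, in an $\varepsilon$-equilibrium, all controls that player 1's strategy can produce have at most $K\ge1$ switches, then $32K\varepsilon^2\ge\lambda^2$. The game has no exact equilibrium.
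\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Observation of the State}
It is natural to ask whether the players could watch the state and ignore the controls. In that model, a pure strategy is a Borel map from state paths to controls, whose output on $[0,t]$ depends only on the path on $[0,(t-\lambda)^+]$. Mixed strategies use seeds as before.

\begin{theorem}[Delayed state feedback]\label{thm:state}
There is a two-player zero-sum game with bounded Lipschitz data, in which both players observe the entire state exactly with the same constant lag, such that
\[
V_-=\tfrac13,\qquad V_+=\tfrac37 .
\]
It has no $\varepsilon$-equilibrium for $\varepsilon<1/21$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:state}.
\end{proof}

By Theorem~\ref{thm:zero}, the same game has a value when the controls are observed. The difference is that the state can reveal a control through a gain that vanishes on a closed set. An arbitrarily small gain reveals as much as a large one, so the continuation value is discontinuous.

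\section{Conclusion}
General-sum differential games with delayed observation of the controls have approximate equilibria in sample-and-hold strategies, for arbitrary non-vanishing delays with two players and under a triangle inequality with more. Every equilibrium of a compatible sampled game provides one, at the optimal square-root rate.

Three questions remain open. We do not know whether Assumption~\ref{ass:tri} can be dropped for three or more players. Our equilibria are Nash equilibria, and we make no claim of sequential rationality after deviations. Finally, the tree of $\tG$ does not grow with the state dimension, but it is exponential in the number of stages. Smaller representations would be valuable in applications.

\begin{thebibliography}{99}
\bibitem{XXH} T. Xu, W. Xi, and J. He, ``Near-optimal mixed strategy for zero-sum differential games,'' arXiv:2308.01144.
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
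\bibitem{BLQ} R. Buckdahn, J. Li, and M. Quincampoix, ``Value function of differential games without Isaacs conditions. An approach with nonanticipative mixed strategies,'' \emph{Int. J. Game Theory}, vol. 42, pp. 989--1020, 2013.
\bibitem{Isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.
\bibitem{BCR} R. Buckdahn, P. Cardaliaguet, and C. Rainer, ``Nash equilibrium payoffs for nonzero-sum stochastic differential games,'' \emph{SIAM J. Control Optim.}, vol. 43, pp. 624--642, 2004.
\bibitem{LiLi} J. Li and W. Li, ``Zero-sum and nonzero-sum differential games without Isaacs condition,'' \emph{ESAIM: COCV}, vol. 23, pp. 1217--1252, 2017.
\bibitem{Wilson} D. J. Wilson, ``Differential games with no information,'' Ph.D. thesis, University of Adelaide, 1971.
\bibitem{Petrosjan} L. A. Petrosjan, \emph{Differential Games of Pursuit}. World Scientific, 1993.
\bibitem{SG} J. Shinar and V. Y. Glizer, ``Solution of a delayed information linear pursuit-evasion game with bounded controls,'' \emph{Int. Game Theory Rev.}, vol. 1, 1999.
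\bibitem{MO} L. Mudrik and Y. Oshman, ``Comprehensive approach to directly addressing estimation delays in stochastic guidance,'' arXiv:2603.05363.
\bibitem{ZYHD} Z. Zhao, R. Yan, J. He, and X. Duan, ``Multiplayer reach-avoid differential games with defender-side information delay,'' arXiv:2606.24542.
\bibitem{YS} Y. Ye and J. Shi, ``Linear-quadratic non-zero sum differential game with asymmetric delayed information,'' arXiv:2510.21152.
\bibitem{SS} H. E. Scarf and L. S. Shapley, ``Games with partial information,'' in \emph{Contributions to the Theory of Games III}. Princeton Univ. Press, 1957.
\bibitem{FIK} D. Fudenberg, Y. Ishii, and S. D. Kominers, ``Delayed-response strategies in repeated games with observation lags,'' \emph{J. Econ. Theory}, vol. 150, 2014.
\bibitem{BB} D. Berwanger and M. van den Bogaard, ``Games with delays. A Frankenstein approach,'' arXiv:1506.03885.
\bibitem{POMDP} ``Existence of Nash equilibria in decentralized POMDPs with delayed sharing patterns: A dynamic programming approach,'' arXiv:2612.10104.
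\bibitem{Blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, pp. 1--8, 1956.
\bibitem{Lehrer} E. Lehrer, ``Approachability in infinite dimensional spaces,'' \emph{Int. J. Game Theory}, vol. 31, pp. 253--268, 2003.
\bibitem{VTS} V. Vovk, A. Takemura, and G. Shafer, ``Defensive forecasting,'' in \emph{Proc. AISTATS}, 2005.
\bibitem{HC} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 17, pp. 15--22, 1972.
\bibitem{Nash} J. Nash, ``Non-cooperative games,'' \emph{Ann. of Math.}, vol. 54, pp. 286--295, 1951.
\bibitem{Kuhn} H. W. Kuhn, ``Extensive games and the problem of information,'' in \emph{Contributions to the Theory of Games II}. Princeton Univ. Press, 1953.
\bibitem{vS} B. von Stengel, ``Efficient computation of behavior strategies,'' \emph{Games Econ. Behav.}, vol. 14, pp. 220--246, 1996.
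\bibitem{Szarek} S. J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol. 58, pp. 197--208, 1976.
\bibitem{SW} M. Sion and P. Wolfe, ``On a game without a value,'' in \emph{Contributions to the Theory of Games III}. Princeton Univ. Press, 1957, pp. 299--306.
\bibitem{Aumann} R. J. Aumann, ``Mixed and behavior strategies in infinite extensive games,'' in \emph{Advances in Game Theory}. Princeton Univ. Press, 1964, pp. 627--650.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}
By Assumption~\ref{ass:delay}, $s\ge T_{r-1}$ implies $\gamma_{ij}(s)\ge T_r$. Hence $\gamma_{ij}(s)>s$ for $s<T$, and any composition of $R$ of these maps is identically $T$. Closing a partition under the $n^2-n$ maps therefore multiplies its number of points below $T$ by at most
\[
\sum_{r=0}^{R-1}(n^2-n)^r\le n^{2R}.
\]

Now let $\pi$ be compatible and $t\in(t_{k-1},t_k)$. If $\gamma_{ij}(t_{l-1})\le t_{k-1}$, then $\theta_{ij}(t)>t_{l-1}$ by monotonicity. Otherwise compatibility gives $\gamma_{ij}(t_{l-1})\ge t_k$, so $\theta_{ij}(t)\le t_{l-1}$. As $\gamma_{ij}$ is nondecreasing, we obtain, for all such $t$,
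\begin{equation}\label{eq:equiv}
\theta_{ij}(t)>t_{l-1}\iff l\le m_{ij}(k).
\end{equation}

\emph{Part (i).} Monotonicity is clear, and $m_{ij}(k)<k$ because $\gamma_{ij}(t_{k-1})>t_{k-1}$. The last claim follows from \eqref{eq:equiv} with $l=m_{ij}(k)+1$ and the monotonicity of $\theta_{ij}$.

\emph{Part (ii).} Take $t\in(t_{k-1},t_k)$. By \eqref{eq:equiv}, there is $t'\in(t_{l-1},t_l)$ with $t'\le\theta_{ij}(t)$. Assumption~\ref{ass:tri} gives $\theta_{jp}(t')\le\theta_{ip}(t)$. If $1\le q\le m_{jp}(l)$, then $t_{q-1}<\theta_{jp}(t')\le\theta_{ip}(t)$, so $q\le m_{ip}(k)$.

\emph{Part (iii).} Choose the pairs $(s_l,s_l')$ for $l=N,\dots,1$ in this order. The constraints $s_l'\le\theta_{ij}(s_k)$ involve only indices $k>l$, and their right-hand sides exceed $t_{l-1}$ by \eqref{eq:equiv}. Any pair close enough to $t_{l-1}$ satisfies all requirements. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}
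Suppose that all players other than $i$ follow $\hat\sigma$. Let $a$ be the record, and let $y$ be given by \eqref{eq:y} with $b=a^{-i}$. By Lemma~\ref{lem:exec}, $u_j=a_k^j$ on $[s_k,s_{k+1})\supset I_k$ for $j\ne i$.

\underline{\emph{Step 1: the real state is close to $y$.}} Replacing the integral of $\dot x$ over $[t_{k-1},t_k]$ by $\delta_k$ times its average over $I_k$ changes it by at most $2M(s_k-t_{k-1})$. Thus $e_k=|x(t_k)-y_k|$ satisfies
\[
e_k\le(1+L\delta_k)e_{k-1}+L(1+M)\delta_k^2+2M\bar\pi/N .
\]
Since $e_0=0$, the discrete Gronwall inequality gives
\begin{equation}\label{eq:euler}
\max_k|x(t_k)-y_k|\le C\bar\pi .
\end{equation}
If $i$ also follows $\hat\sigma_i$, then $y=z$ by Lemma~\ref{lem:exact}. In that case every entry $a_k^j$ is drawn from $\sigma_k^j(\cdot\mid H_k^j)$ with a fresh independent variable. This proves (i).

\underline{\emph{Step 2: the deviation defines a strategy in $\tG$.}} Let $i$ use a pure strategy $\alpha_i$. By Lemma~\ref{lem:grid}(i), its control on $[0,t_k]$ depends only on the controls $u_j$ on $[0,t_{m_{ij}(k)}]$. Since $s_{m+1}>t_m$, the control of a conforming player on $[0,t_m]$ is determined by its first $m$ draws. Consequently,
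\begin{equation}\label{eq:meas}
u_i|_{[0,t_k]}\text{ is a function of }o_k^i .
\end{equation}
This function is defined for every value of $o_k^i$, by applying $\alpha_i$ to the corresponding stepwise controls. Substituting it in Definition~\ref{def:record} expresses $a_k^i$ as a function $\tau_{i,k}(H_k^i)$. This is a pure strategy in $\tG$.

By Lemma~\ref{lem:exec}, each other entry $a_k^j$ is drawn from $\sigma_k^j(\cdot\mid H_k^j)$ with a fresh independent variable. All $H_k^j$ involve only stages before $k$. Hence the record has the law of the play of $(\tau_i,\sigma_{-i})$.

\underline{\emph{Step 3: the belief is correct.}} The probability of given values of $a^i_{<k}$ and $a^{-i}_{\le k}=b$ is
\begin{equation}\label{eq:factor}
W(b)\prod_{l<k}\mathbf 1\{a_l^i=\tau_{i,l}(H_l^i)\}.
\end{equation}
By perfect recall, the product of indicators is a function of $H_k^i$. So, for every value of $H_k^i$ of positive probability, the conditional law of $a^{-i}_{\le k}$ is $\beta(\cdot\mid H_k^i)$. This holds whichever deviation is used.

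\underline{\emph{Step 4: the discrepancy stays small.}} Put $D_k=y_k-z_k$ and
\begin{multline*}
\Delta_k=\frac1{|I_k|}\int_{I_k}f(t_{k-1},z_{k-1},u_i(t),a_k^{-i})\,dt\\
-f(t_{k-1},z_{k-1},a_k^i,a_k^{-i}).
\end{multline*}
Then $|D_k-D_{k-1}|\le2M\delta_k$ and
\[
|D_k-D_{k-1}-\delta_k\Delta_k|\le L\delta_k|D_{k-1}| .
\]
Expanding the square gives
\begin{multline}\label{eq:square}
|D_k|^2\le(1+2L\delta_k)|D_{k-1}|^2\\
+2\delta_k\langle D_{k-1},\Delta_k\rangle+4M^2\delta_k^2 .
\end{multline}
Given $H_k^i$, both $a_k^i$ and $u_i|_{[0,t_k]}$ are fixed, by Step 2. Step 3 and \eqref{eq:score} therefore yield
\[
\E[\langle D_{k-1},\Delta_k\rangle\mid H_k^i]
=\frac1{|I_k|}\int_{I_k}S_k^i(u_i(t))\,dt-S_k^i(a_k^i).
\]
The function $S_k^i$ is Lipschitz on $U_i$ with constant $L\,\E[|D_{k-1}|\mid H_k^i]$, and $a_k^i$ maximizes it over the $\rho$-net $A_i$. Hence
\[
2\E\langle D_{k-1},\Delta_k\rangle\le2L\rho\,\E|D_{k-1}|\le L\rho^2+L\,\E|D_{k-1}|^2 .
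\]
Inserting this in \eqref{eq:square}, we get
\begin{equation}\label{eq:rec}
\E|D_k|^2\le(1+3L\delta_k)\E|D_{k-1}|^2+\delta_k(L\rho^2+4M^2\bar\pi).
\end{equation}
As $D_0=0$, it follows that
\[
\E|D_k|^2\le Te^{3LT}(L\rho^2+4M^2\bar\pi).
\]
Together with \eqref{eq:euler}, this proves (ii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
\emph{Part (i).} Let $\sigma$ be a saddle point of $\tG$ and put $\eta=C(\sqrt{\bar\pi}+\rho)$. Theorem~\ref{thm:sim}(ii), applied to each player, gives
\begin{align*}
\tilde V-\eta&\le\inf_{\alpha_1}J(\alpha_1,\hat\sigma_2)\le V_-\\
&\le V_+\le\sup_{\alpha_2}J(\hat\sigma_1,\alpha_2)\le\tilde V+\eta .
\end{align*}
By Lemma~\ref{lem:grid}, $\eta$ can be made arbitrarily small. All claims follow.

\emph{Part (ii).} Assumption~\ref{ass:delay} is preserved when $\{T_r\}$ is refined, so we may change one delay function at a time. By symmetry, it suffices to show
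\[
V(\theta')\le V(\theta)+C\sqrt\kappa
\]
when $\theta'_{21}=\theta_{21}$ and $\theta'_{12}\ge\theta_{12}-\kappa$.

Construct $\tG$ for $\theta$, with a saddle point $\sigma$. For each $k$, let $k'$ be the largest index with $t_{k'}\le(t_{k-1}-\kappa)^+$. Modify player 1's rule for recording player 2 in two ways. In \eqref{eq:score}, replace $y_{k-1}(b)-z_{k-1}(b)$ by $y_{k'}(b)-z_{k'}(b)$. Then always record the first maximizer, without reading the window.

The entry $a_l^2$ now requires $u_2$ only on $[0,(t_{l-1}-\kappa)^+]$. For $l\le m_{12}(k)$ we have
\[
\theta'_{12}(s_k)\ge\theta_{12}(s_k)-\kappa>t_{l-1}-\kappa .
\]
So the modified strategy is admissible for $\theta'$.

Steps 1--3 of Appendix~\ref{app:sim} apply to any pure strategy of player 2, with the modified record. The argument of Step 4 gives $\E\langle D_{k'},\Delta_k\rangle\le L\rho\,\E|D_{k'}|$. In addition,
\[
|\langle D_{k-1}-D_{k'},\Delta_k\rangle|\le4M^2(\kappa+\bar\pi).
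\]
Hence $\max_{l\le k}\E|D_l|^2$ satisfies the recursion \eqref{eq:rec} with the extra term $8M^2(\kappa+\bar\pi)\delta_k$. We conclude that
\[
V(\theta')\le\tilde V+C(\sqrt{\kappa+\bar\pi}+\rho).
\]
Let $\bar\pi,\rho\to0$ and use (i). \hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Let player 1 use independent fair signs on intervals of length at most $\eta\le\lambda$. The control of player 2 on each interval is determined without that interval's sign. So the sampled state is a martingale, and $J\le\sqrt{T\eta}$ against every opponent. As $\eta$ is arbitrary, an $\varepsilon$-equilibrium $\alpha$ satisfies $J(\alpha)\le\varepsilon$, and therefore
\begin{equation}\label{eq:twoeps}
\sup_{\alpha_2'}J(\alpha_1,\alpha_2')\le2\varepsilon .
\end{equation}

Let player 2 use $1$ until $T-\lambda$, and then independent fair signs $\xi_k$ on $Q$ equal subintervals of $[T-\lambda,T]$. The control $u_1$ depends neither on these signs nor on $Q$. Condition on $u_1$, and let $c_k$ be its integral over the $k$-th subinterval. Then
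\[
x(T)=x(T-\lambda)+\sum_kc_k\xi_k .
\]
By symmetry of the signs and Proposition~\ref{prop:khin},
\begin{equation}\label{eq:lower}
J\ge\E\Big(\frac12\sum_kc_k^2\Big)^{1/2}.
\end{equation}

If $u_1$ has at most $K$ switches, take $Q=2K$. At least $K$ subintervals have $|c_k|=\lambda/(2K)$. Hence $2\varepsilon\ge\lambda/\sqrt{8K}$, which is the first claim.

If $\varepsilon=0$, then \eqref{eq:twoeps} and \eqref{eq:lower} force all $c_k$ to vanish almost surely, for every $Q$ and with no restriction on switches. Then $u_1=0$ a.e.\ on $[T-\lambda,T]$, which is impossible. \hfill$\square$

\section{Proof of Theorem~\ref{thm:state}}\label{app:state}
\underline{\emph{Step 1: the game.}} Let $T=12$, $\lambda=4$ and $u_i=(u_i',u_i'')\in[-1,1]^2$. Let $\chi_k(t)$ be a Lipschitz probability density supported in $[k,k+1]$. All state coordinates start at zero. The first two obey
\[
\dot p_1=\chi_0|u_1'|,\qquad\dot p_2=\chi_0|u_2'| .
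\]
Let $P=(p_1-p_2)(p_1-p_2-\frac12)$. A block of five more coordinates obeys
\begin{gather*}
\dot c=\chi_5u_1',\qquad\dot y=\chi_6\,c^+u_2',\qquad\dot w=\chi_6P^-u_2',\\
\dot r=\chi_8u_2',\qquad\dot q=\chi_{11}u_1' .
\end{gather*}
Its terminal cost is $B=2(yr-c^+-c^-qr)$. We call player 1 the guesser and player 2 the hider of this block.

A second block, with cost $\bar B$, is obtained by replacing $(u_1',u_2',P^-)$ with $(u_2'',u_1'',P^+)$. Player 1 minimizes $J=\E(B-\bar B)$. Truncating the data outside the bounded reachable set makes them bounded and Lipschitz.

Put $\zeta=\int\chi_6u_2'\,dt$. At the terminal time, $y=c^+\zeta$, $w=P^-\zeta$ and
\[
B=2c^+(\zeta r-1)-2c^-qr .
\]
The lag has three consequences.
\begin{itemize}
\item The values $p_1,p_2$ are chosen without information, and both are known from time 5 on.
\item Controls up to time 9 depend only on the seeds and on the path on $[0,5]$, where both blocks are still zero.
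\item During $[11,12]$, the players know the final values of $c,y,w$, but have seen no motion of $r$.
\end{itemize}

\underline{\emph{Step 2: the first block.}} Fix a pure strategy of the opponent and the path on $[0,5]$. We show that either player can enforce the expected cost $-\mathbf 1\{P<0\}$ for $B$. Every draw below is fresh and independent of the draws used in the other block.

Consider the guesser. If $P\ge0$, it chooses $c=0$ and obtains $B=0$. If $P<0$, it chooses $c=\pm1$ with equal probabilities and later sets $q=w/P^-=\zeta$. The hider's $\zeta$ and $r$ do not depend on $c$. Therefore
\[
\E B=(\zeta r-1)-\zeta r=-1 .
\]

Consider the hider, for whom $c$ is now deterministic. If $P\ge0$, it takes $\zeta=r$ to be a fair sign. For $c>0$ this gives $B=0$. For $c\le0$ we have $y=w=0$, so $q$ is independent of $r$ and $\E B=0$.

If $P<0$, the hider takes a fair sign $\zeta$, and sets $r=\zeta$ with probability $3/4$ and $r=-\zeta$ otherwise. The path on $[0,8]$ depends on $(\zeta,r)$ only through $\zeta$. Thus $\E[\zeta r]=\frac12$ and $\E[qr]=\frac12\E[q\zeta]\le\frac12$, which gives
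\[
\E B\ge-c^+-c^-\ge-1 .
\]

\underline{\emph{Step 3: reduction.}} In the same way, either player can enforce $-\mathbf 1\{P>0\}$ for $\bar B$. The blocks use separate control coordinates, so the rules can be followed simultaneously. Given the path on $[0,5]$, player 1 can therefore keep the conditional expected cost at most $\operatorname{sign}P$, and player 2 can keep it at least $\operatorname{sign}P$.

Every mixed strategy of player $i$ induces a law of $p_i$ that does not depend on the opponent, and every law on $[0,1]$ can be induced. A player can thus combine any mixed action, or any reply, in the game of Proposition~\ref{prop:SW} with the continuation above. The upper and lower values are consequently those of that game, $V_+=3/7$ and $V_-=1/3$.

Finally, an $\varepsilon$-equilibrium would imply $2/21=V_+-V_-\le2\varepsilon$. \hfill$\square$

\end{document}
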